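# A TIGHT LOWER BOUND FOR THE TREE PARTITIONING DUAL SIMPLEX ALGORITHM FOR THE MINIMUM COST FLOW PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract** Nakayama proved that the dual simplex method with Tree Partitioning, Trimming and capacity scaling finds a minimum cost flow in $O(n^3m\log U)$ pivots, for a network with $n$ vertices, $m$ arcs and integer capacities at most $U$. We show that its worst case is $\Theta(n^2m\log U)$ whenever $n\le m\le n^2$ and $U\ge m^2$. The lower bound holds on a network without parallel arcs, for every root, every initial tree and every choice that the algorithm leaves open. Without scaling, the algorithm takes exponentially many pivots from a suitable initial tree. We also show that, when parallel arcs are allowed, the best pivot rule in a class of augmenting path methods with the same scaling takes $\Theta(nm\log U)$ pivots.

## 0. Background

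Edmonds and Karp [6] obtained the first polynomial bound for the minimum cost flow problem by scaling. Ikura and Nemhauser [7] combined scaling with a dual simplex rule for the transportation problem, and Nakayama [9] carried their rule over to capacitated networks. His algorithm partitions the basis tree, measures infeasibility by a deficiency $d$, and prepares its pivots by degenerate ones called Trimming operations. He bounded the number of pivots by $O(n^2d)$ without scaling and by $O(n^3m\log U)$ with scaling [9, Theorems 4.18 and 5.4]. Strongly polynomial dual simplex algorithms with other rules were given by Orlin [10], by Orlin, Plotkin and Tardos [11], whose best bound is $O(m^2\log n)$ pivots, and by Armstrong and Jin [1]. Outside the simplex framework, almost-linear time has been reached for polynomially bounded data [3].

On the side of lower bounds, Zadeh [12] constructed networks on which several unscaled methods take exponential time, and Disser and Skutella [5] gave simpler ones. These networks force many augmentations, whereas a scaling phase has only $O(m)$ of them. For optimization over 0/1 polytopes with an augmentation oracle, Le Bodic, Pavelka, Pfetsch and Pokutta [8] proved a tight lower bound for bit scaling when the oracle chooses badly. Deza, Pokutta and Pournin [4] studied geometric scaling in the same setting. We know of no earlier tight bound for a scaling dual network simplex algorithm.

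In this paper, we determine the worst case of Nakayama's algorithm.

- The bound $O(n^2d)$ is attained, even for exponentially large $d$ (Theorem 4.6).
- With scaling, one factor $n$ can be removed from his bound. For $n\le m\le n^2$ and $U\ge m^2$ nothing more can be removed, however the choices in the algorithm are made (Theorem 5.4).
- Another pivot rule saves a second factor $n$. If parallel arcs are allowed, this is optimal among the augmenting methods defined in Section 6 (Theorem 6.3).

The main new ingredient is a sparse network in which the algorithm is forced to build a zigzag path and then to spend $\Omega(n^2)$ Trimming pivots taking it apart, all within four augmentations. We repeat this $\Omega(m)$ times in a phase by a variant of the doubling construction of [12] and [5]. Rounding errors then restart the process in a constant fraction of the phases. The idea of making the optimum alternate between scaling phases appears in [8].

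## 1. Minimum Cost Flow Problem

Let $G=(V,A)$ be a strongly connected directed graph with $n$ vertices and $m$ arcs. An arc $a$ goes from $\partial^+a$ to $\partial^-a$, and has a cost $c(a)$ and an integer capacity $b(a)$ with $1\le b(a)\le U$. Problem (P) asks for a circulation $x$ with $0\le x\le b$ that minimizes $c\cdot x$.

A *pseudoflow* is an integer vector $y$ with $0\le y\le b$. The *excess* $e_y(v)$ is the inflow at $v$ minus the outflow. We put
$$e_y(X)=\sum_{v\in X}e_y(v),\qquad E(y)=\sum_{v\in V}\max\{e_y(v),0\}.$$
An arc $a$ gives a forward *residual arc* of cost $c(a)$ if $y(a)<b(a)$, and a backward one of cost $-c(a)$ if $y(a)>0$. Strong connectivity implies the following for $\emptyset\ne X\ne V$.

(1.1) If $e_y(X)\ge0$, some residual arc leaves $X$. If $e_y(X)\le0$, some residual arc enters $X$.

For a potential $p$, the reduced cost of $a$ is $\tau(a)=c(a)+p(\partial^+a)-p(\partial^-a)$, and $a$ is *tight* if $\tau(a)=0$. We call $p$ and $y$ *compatible* if $y(a)=0$ whenever $\tau(a)>0$, and $y(a)=b(a)$ whenever $\tau(a)<0$. Equivalently, all residual arcs have nonnegative reduced cost.

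A rooted spanning tree $T$ determines the potential which vanishes at the root and makes all tree arcs tight. The pair $(T,y)$ is a *state* if $y$ is compatible with this potential and every cotree arc is at one of its bounds. If $E(y)=0$ in a state, then $y$ solves (P).

## 2. Dual Simplex Method with Tree Partitioning

We restate the algorithm of [9] in terms of pseudoflows.

### 2.1. Augmentation and Pivot Operation

An *augmentation* sends one unit along a residual path in $T$ from a vertex of positive excess to a vertex of negative excess. It reduces $E(y)$ by one. If no augmentation is possible, $y$ is *blocked*.

Let $X$ be the vertex set of a component of $T-a$ for a tree arc $a$. There are two pivot operations.

**LOWER($X$):** This requires that $a$ give no residual arc leaving $X$. Decrease $p$ on $X$ by the least reduced cost of a residual arc leaving $X$, and replace $a$ by an arc attaining the minimum.

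**RAISE($X$):** This requires that $a$ give no residual arc entering $X$. Increase $p$ on $X$ by the least reduced cost of a residual arc entering $X$, and replace $a$ by an arc attaining the minimum.

Both operations leave $y$ unchanged and produce a state. As usual in the simplex method, a tight cotree arc stays at the bound where it is. Procedure FLO of [9] puts such an arc at zero. This makes no difference to our lower bounds for the algorithm, since all tight cotree arcs are empty in the parts of the runs that we count.

### 2.2. Tree Partitioning

Tree Partitioning [9, Section 3.1] starts from the circulation which agrees with $y$ on the cotree arcs, and works from the leaves toward the root. When a tree arc violates a bound and the remaining arcs below it do not, the arc is reset to that bound. The same correction is made along the path to the root, and the part below the arc is split off as a piece. The last piece contains the root.

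The outcome is a pseudoflow $y^*$ whose excess vanishes except at the top vertices of the pieces. The *deficiency* is $d=\sum_v|e_{y^*}(v)|$.

If the top of a piece has positive excess, the vertices that it reaches by residual tree paths in the piece are put in class $\mathcal D^+$. If it has negative excess, the vertices that reach it in this way are put in class $\mathcal D^-$. All other vertices are put in class $\mathcal N$. The maximal subtrees within one class are the *members* of that class, and $\mathcal D=\mathcal D^+\cup\mathcal D^-$.

For a blocked $y$, let $S$ be the set of vertices reachable from a vertex of positive excess by a residual tree path. Let $Z$ be the set of vertices from which a vertex of negative excess is so reachable.

**Proposition 2.1.** If $y$ is blocked, then $d=2E(y)$, and the members of $\mathcal D^+$ and $\mathcal D^-$ are the components of the subforests induced by $S$ and $Z$, respectively.

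Proof: Consider $y^*$ first. The arc above a top with positive excess is not residual upward, so every residual tree path from such a top runs downward. The arc above a top with negative excess is not residual downward. Hence $y^*$ is blocked, and the assertion holds for $y^*$.

Now let $y$ and $y'$ be blocked pseudoflows which agree outside $T$, with sets $S$ and $S'$. No tree arc gives a residual arc of $y$ leaving $S$, so
$$E(y')\ge e_{y'}(S)\ge e_y(S)=E(y).$$
By symmetry equality holds throughout. Thus $S$ contains all vertices of positive excess under $y'$, and $y'=y$ on the boundary of $S$. It follows that $S'\subseteq S$, and by symmetry $S'=S$. The argument for $Z$ is the same. □

### 2.3. Description of Algorithm

A *leaf branch* is a component of some $T-a$ which does not contain the root. A member of $\mathcal D$ is *lowest* if it does not contain the root and no other member of $\mathcal D$ lies below it. We identify subtrees with their vertex sets. The algorithm of [9, Section 3.3.2] repeats the following *round*.

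**Algorithm**

Step 1: Augment until $y$ is blocked. If $E(y)=0$, stop.

Step 2: If some member of $\mathcal D$ is a leaf branch, let $Q$ be any such member. Otherwise let $Q$ be any lowest member.

Step 3: (Trimming) While some leaf branch $B$ hangs from $Q$, choose one. Perform RAISE($B$) if $Q\in\mathcal D^+$, and LOWER($B$) if $Q\in\mathcal D^-$. Replace $Q$ by the member which now contains it.

Step 4: Perform LOWER($Q$) if $Q\in\mathcal D^+$, and RAISE($Q$) if $Q\in\mathcal D^-$.

Entering arcs exist by (1.1). Trimming keeps $y$ blocked, since $B$ remains a leaf branch whose vertices all have excess zero. By Proposition 2.1, the possible sequences of pivots depend only on the initial tree and the flows on its cotree arcs. A *run* is any execution, with arbitrary choices in Steps 2 and 3 and arbitrary tie-breaking among entering arcs.

**Proposition 2.2.** A run from a state $(T,y)$ has at most $(n-1)^2E(y)$ pivots.

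Proof: Between two augmentations, consider $\Phi=|\mathcal D|+|V-(S\cup Z)|$, which lies between $2$ and $n$. No arc inside a member of $\mathcal D$ is deleted, so members only grow or merge, and $\Phi$ does not increase. Call a pivot productive if it decreases $\Phi$ or makes an augmentation possible. There are at most $n-1$ productive pivots per augmentation.

The pivot of Step 4 is productive, because it extends $Q$, merges $Q$ with another member, or creates an augmenting path. A pivot of Step 3 is productive if the entering arc has an end in $Q$. Otherwise it reduces the number of branches hanging from $Q$. Hence at most $n-2$ unproductive pivots occur in a row. □

Remark: As printed, step (P1) of [9] puts the whole root piece in one class. This can only enlarge the member of $\mathcal D$ containing the root, which is never chosen. The chosen member is still lowest in our sense, which is all that Proposition 2.2 uses. In our lower bounds $S$ and $Z$ are both connected, and the two readings give the same runs.

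## 3. Construction of Networks

We first construct uncapacitated networks $N_0,N_1,\dots$. The network $N_i$ has terminals $s_i,t_i$ and vertex supplies summing to zero. A *$\lambda$-flow* in $N_i$ is a nonnegative integer flow whose net outflows are the supplies, with $\lambda$ added at $s_i$ and subtracted at $t_i$. Its *support* is the set of arcs with positive flow.

### 3.1. Basic Network

Fix $k\ge2$ and put $K=2k$. The network $N_0$ has six vertices $s_0,t_0,r,q,g,h$, with supplies $-2,3,1,1,-2,-1$ in this order. They are joined by the following arcs. The table also defines four flows $f^0_0,\dots,f^0_3$.

| arc | cost | $f^0_0$ | $f^0_1$ | $f^0_2$ | $f^0_3$ |
|---|---|---|---|---|---|
| $(r,s_0)$ | $-K$ | 1 | 0 | 0 | 0 |
| $(r,g)$ | $0$ | 0 | 1 | 1 | 1 |
| $(t_0,h)$ | $0$ | 1 | 1 | 0 | 0 |
| $(s_0,h)$ | $K+1$ | 0 | 0 | 1 | 1 |
| $(q,s_0)$ | $-K-2$ | 1 | 1 | 1 | 0 |
| $(q,g)$ | $0$ | 0 | 0 | 0 | 1 |
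| $(t_0,g)$ | $0$ | 2 | 1 | 1 | 0 |

In addition, $N_0$ has the vertices
$$W=\{u_1,\dots,u_k\}\cup\{v_1,\dots,v_{k-1}\}\cup\{w_1,\dots,w_k\}$$
with supply zero, and the following arcs, on which the four flows vanish.

| arcs | cost |
|---|---|
| $(r,u_1)$, and $(v_i,u_i)$, $(v_i,u_{i+1})$ for $1\le i<k$ | $0$ |
| $(w_i,u_k)$ for $1\le i\le k$ | $0$ |
| $(u_i,h)$ for $1\le i\le k$ | $i$ |
| $(h,u_i)$ for $1\le i\le k$, and $(v_i,t_0)$ for $1\le i<k$ | $K-i$ |
| $(t_0,v_i)$ for $1\le i<k$, and $(t_0,w_i)$ for $1\le i\le k$ | $1$ |

The arcs in the first row form the *zigzag*
$$r\to u_1\leftarrow v_1\to u_2\leftarrow\cdots\leftarrow v_{k-1}\to u_k .$$

**Proposition 3.1.** A $\mu$-flow in $N_0$ exists only for $0\le\mu\le3$, and $f^0_\mu$ is the unique $\mu$-flow of minimum cost.

Proof: No arc enters $r$ or $q$, so the inflow at $s_0$ is at most 2. No arc leaves $\{h,u_1,\dots,u_k\}$, so the outflow at $s_0$ is at most 1. This gives the range of $\mu$.

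Put $p(r)=0$, $p(u_i)=p(h)-1/2$ and $p(v_i)=p(w_i)=p(t_0)$, with the other values as follows.

| $\mu$ | $p(s_0)$ | $p(t_0)$ | $p(q)$ | $p(g)$ | $p(h)$ |
|---|---|---|---|---|---|
| 0 | $-K$ | $-1$ | $2$ | $-1$ | $-1$ |
| 1 | $-K-1/2$ | $0$ | $3/2$ | $0$ | $0$ |
| 2 | $-K-3/2$ | $0$ | $1/2$ | $0$ | $-1/2$ |
| 3 | $-K-3$ | $1$ | $0$ | $0$ | $-2$ |

In each case the support of $f^0_\mu$ is a forest of tight arcs, and every other arc has positive reduced cost. □

### 3.2. Doubling Operation

Put $L_0=3$, $H_0=4K$, $L_i=2L_{i-1}+2$ and $H_i=2H_{i-1}+1$. To obtain $N_i$ from $N_{i-1}$, add two vertices $s_i,t_i$ and four arcs:

- $(s_{i-1},s_i)$ and $(t_i,t_{i-1})$, of cost $0$;
- $(s_{i-1},t_i)$, of cost $H_{i-1}$;
- $(s_i,t_{i-1})$, of cost $H_{i-1}+1$.

Add $L_{i-1}+1$ to the supplies of $s_{i-1}$ and $t_i$, and subtract it from those of $s_i$ and $t_{i-1}$.

Let $F_i(\lambda)$ be the minimum cost of a $\lambda$-flow in $N_i$. Define
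$$\sigma_i(0)=0,\qquad \sigma_i(\lambda)=F_i(\lambda)-F_i(\lambda-1)\quad(1\le\lambda\le L_i),\qquad \sigma_i(L_i+1)=H_i,$$
and $\Delta_i(\lambda)=\sigma_i(\lambda+1)-\sigma_i(\lambda)$ for $0\le\lambda\le L_i$. The first table gives
$$(\sigma_0(0),\dots,\sigma_0(4))=(0,\;K,\;K+1,\;K+2,\;4K).\tag{3.1}$$

**Proposition 3.2.** Let $i\ge1$ and $L'=L_{i-1}$. A $\lambda$-flow in $N_i$ exists exactly for $0\le\lambda\le L_i$. The one of minimum cost, $f^i_\lambda$, is unique, and the following hold.

(1) Its restriction to $N_{i-1}$ is $f^{i-1}_\mu$, where $\mu=\min\{\lambda,L',L_i-\lambda\}$.

(2) The new arcs carry at most $L'+1$ each. Those with positive flow are

- $(s_{i-1},s_i)$ and $(t_i,t_{i-1})$ if $\lambda\le L'$;
- $(s_{i-1},t_i)$ and $(t_i,t_{i-1})$ if $\lambda=L'+1$;
- $(s_{i-1},t_i)$ and $(s_i,t_{i-1})$ if $\lambda\ge L'+2$.

(3) The sequence $\Delta_i$ consists of $\Delta_{i-1}$, then $1$, then $\Delta_{i-1}$ reversed. In particular, $\sigma_i$ is strictly increasing.

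Proof: We use induction. A $\lambda$-flow restricts to a $\mu$-flow of $N_{i-1}$ for some $0\le\mu\le L'$. Let $\xi$ and $\eta$ be its values on $(s_{i-1},t_i)$ and $(s_i,t_{i-1})$. Conservation says that $\lambda=\mu+\xi+\eta$, and that $(s_{i-1},s_i)$ and $(t_i,t_{i-1})$ carry $L'+1-\mu-\xi$ and $L'+1-\mu-\eta$. Nonnegativity therefore implies
$$\mu\le\min\{\lambda,L',L_i-\lambda\},\qquad \eta\ge\max\{0,\lambda-L'-1\}.$$
For $0\le\lambda\le L_i$ both bounds can be attained together.

For given $\mu$ and $\eta$, the least cost is $F_{i-1}(\mu)+H_{i-1}(\lambda-\mu)+\eta$. This increases strictly with $\eta$. It decreases strictly with $\mu$, since $\sigma_{i-1}(\mu)<H_{i-1}$. Hence both bounds are attained at the optimum, which gives uniqueness, (1) and (2). The same formula gives
$$\sigma_i(\lambda)=\sigma_{i-1}(\lambda),\qquad \sigma_i(L_i+1-\lambda)=H_i-\sigma_{i-1}(\lambda)\qquad(0\le\lambda\le L'+1),$$
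and (3) follows. □

Now fix $\ell\ge2$, and write $s,t,L,f_\lambda,\sigma,\Delta$ for $s_\ell,t_\ell,L_\ell,f^\ell_\lambda,\sigma_\ell,\Delta_\ell$. Thus $L=5\cdot2^\ell-2$. By (2), the support of $f_\lambda$ is a forest in which $s$ and $t$ lie in different components $C_s$ and $C_t$. These two components contain all the vertices $s_i,t_i$.

We call $\lambda,\dots,\lambda+3$ a *forward block* if the following holds for $\mu=0,1,2,3$.

(3.2) The flow $f_{\lambda+\mu}$ restricts to $f^0_\mu$ and has $s_0\in C_s$ and $t_0\in C_t$. Moreover, $\Delta(\lambda+\mu)=\Delta_0(\mu)$.

**Proposition 3.3.** The interval $[2,L-2]$ contains $2^{\ell-1}-1$ disjoint forward blocks.

Proof: Define a backward block in the same way, with $\lambda-\mu$ in place of $\lambda+\mu$ and with $C_s,C_t$ exchanged. By Proposition 3.2, a block of $N_{i-1}$ is a block of the same kind in $N_i$, and its image under $\lambda\mapsto L_i-\lambda$ is a block of the other kind. Starting from the forward block of $N_0$, we obtain $2^\ell$ disjoint blocks of $N_\ell$, half of them forward. The first is $0,\dots,3$, and the last is the backward block $L-3,\dots,L$. □

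### 3.3. Conversion to Problem (P)

Let $1\le\lambda^*\le L-1$. A *realization of value $\lambda^*$* is an instance of (P) on the vertices of $N_\ell$ with two kinds of arcs.

- The *free arcs* are the arcs of $N_\ell$, with capacities greater than $L$.
- The *fixed arcs* have cost $-M$, where $M$ is one plus the sum of the absolute costs of the free arcs. When they are saturated and the free arcs are empty, the excesses equal the supplies, with $\lambda^*$ added at $s$ and subtracted at $t$.

Let $y_\lambda$ be the pseudoflow which saturates the fixed arcs and equals $f_\lambda$ on the free arcs. Its excess is $\lambda^*-\lambda$ at $s$, $\lambda-\lambda^*$ at $t$, and zero elsewhere. It saturates no free arc.

**Proposition 3.4.** Let $1\le\lambda\le L-1$. Suppose that $p$ gives all free arcs nonnegative reduced cost and makes the support of $f_\lambda$ tight. Then every fixed arc has negative reduced cost. Moreover, $y_{\lambda^*}$ is the only optimal integer circulation.

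Proof: We show that the residual arcs arising from free arcs form a strongly connected graph. Each component of the support is strongly connected. There are paths from $s$ to $t$ and back, because $f_{\lambda+1}$ and $f_{\lambda-1}$ exist. Outside $C_s\cup C_t\cup W$ there can only be the component $\{r,g,q\}$, which is entered by $(t_0,g)$ and left by $(r,s_0)$. Every vertex of $W$ is reachable from $t_0$ and reaches $h$.

It follows that any two potentials differ by less than $M$, which proves the first assertion. By duality, such a $p$ exists for $\lambda=\lambda^*$. It is compatible with $y_{\lambda^*}$, so $y_{\lambda^*}$ is optimal and every optimal circulation saturates the fixed arcs. Uniqueness now follows from Proposition 3.2. □

Example-1: For each arc $a$ in the support of $f_0$, take a fixed arc opposite to $a$ with capacity $f_0(a)$. Add a fixed arc $(t,s)$ of capacity $\lambda^*$, and give the free arcs capacity $L+1$. The graph is strongly connected, since the components $C_s,C_t$ of $f_0$ become strongly connected and are joined by $(s_0,h)$ and $(t,s)$. This realization has $3k+2\ell+5$ vertices and $O(k+\ell)$ arcs.

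## 4. Estimation of the Number of Pivot Operations

Throughout this section, we consider an arbitrary run on a realization of value $L-1$. The root is $r$, and the run starts from a state $(T,y_1)$.

### 4.1. Change of the Flow and the Potential

*Stage $\lambda$* is the part of the run in which the pseudoflow is $y_\lambda$. By Proposition 3.4, no fixed arc is tight in such a stage, so only free arcs can belong to or enter the tree.

**Proposition 4.1.** The run passes through $y_1,y_2,\dots,y_{L-1}$. In stage $\lambda\le L-2$ we have $p(t)-p(s)\le\sigma(\lambda+1)$, with equality when the stage ends.

Proof: In stage $\lambda$, every $(\lambda+1)$-flow $f$ satisfies
$$c\cdot f-c\cdot f_\lambda=p(t)-p(s)+\sum_a\tau(a)f(a)\ \ge\ p(t)-p(s).$$
An augmentation produces a $(\lambda+1)$-flow supported on $T$, for which equality holds. That flow is therefore optimal and equals $f_{\lambda+1}$. □

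Fix a forward block in $[2,L-2]$, and call its four stages A, B, C and D. Put $\theta=p(t_0)-p(s_0)$.

Within each of these stages $s_0$ is tied to $s$, and $t_0$ to $t$, by tight support arcs. Augmentations do not change $p$. Hence $p(t)-p(s)-\theta$ is constant throughout the block. At the end of Stage A the arcs $(r,s_0)$, $(r,g)$ and $(t_0,g)$ are tight, so $\theta=K$ at that moment. From (3.1), (3.2), Proposition 4.1 and $p(r)=0$ we obtain the following table.

| Stage | $\theta$ at start | $\theta$ at end | in $C_s$ | in $C_t$ | potentials |
|---|---|---|---|---|---|
| A | $0$ | $K$ | $s_0,q,r$ | $t_0,g,h$ | $p(h)=p(t_0)=\theta-K$ |
| B | $K$ | $K+1$ | $s_0,q$ | $t_0,g,h,r$ | $p(h)=p(t_0)=0$ |
| C | $K+1$ | $K+2$ | $s_0,q,h$ | $t_0,g,r$ | $p(t_0)=0,\ p(h)=K+1-\theta$ |
| D | $K+2$ | $4K$ | $s_0,h$ | $t_0$ | $\theta=p(t_0)-p(h)+K+1$ |

In each stage $\theta$ never exceeds its final value, and at least one round is executed.

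Support arcs belong to $T$ and are residual in both directions. Other tree arcs are residual only forward. Thus $\mathcal D$ has exactly two members, $S\supseteq C_s$ and $Z\supseteq C_t$. A stage ends at once if an arc from $C_s$ to $C_t$ enters the tree.

### 4.2. Formation of the Zigzag

We assume nothing about the way $W$ is attached to the tree at the start of the block. Note that the only neighbors of $W$ are $r$, $h$ and $t_0$.

**Proposition 4.2.** At the end of Stage B, the tree arcs with an end in $W$ are exactly
$$(u_i,h),\ (w_i,u_k)\quad(1\le i\le k),\qquad (v_i,u_i)\quad(1\le i<k).\tag{4.1}$$

Proof: In Stage A the root lies in $S$, so the first round chooses $Z$. During its Trimming we have $p(h)=p(t_0)=-K$. The arc $(h,u_1)$ gives $p(u_1)\le-1$. Hence $(r,u_1)$, the only arc between $C_s$ and $W$, is not tight.

When Trimming ends, $V-Z=C_s\cup(W-Z)$ spans a subtree. Therefore $W\subseteq Z$, and each vertex of $W$ has an outgoing tree arc. For $u_i$ and $w_i$ the only outgoing arcs are those in (4.1). In particular, $p(u_i)=p(h)-i$.

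For $v_i$ we have $p(v_i)\ge p(u_i)=p(h)-i$. The arcs $(v_i,u_{i+1})$ and $(v_i,t_0)$ would be tight only at the smaller values $p(h)-i-1$ and $p(h)-K+i$. So $(v_i,u_i)$ is a tree arc. The arcs (4.1) and the support in $C_t$ span $Z$, so no other tree arc meets $W$.

The operation RAISE($Z$) ends with $\theta\le K$, and hence with $p(u_1)=p(h)-1<0$. Its entering arc is therefore not $(r,u_1)$. It goes from $C_s$ to $C_t$, and Stage A ends.

In Stage B the set $Z=C_t\cup W$ contains the root, and $S=C_s$ is a leaf branch with no neighbor in $W$. The single pivot LOWER($S$) ends the stage without affecting (4.1). □

**Proposition 4.3.** At the end of Stage C, the tree arcs with an end in $W$ are exactly the arcs of the zigzag and the arcs $(w_i,u_k)$.

Proof: The root lies in $Z$, so the first round chooses $S=C_s$. During its Trimming we have $p(h)=p(t_0)=0$. Initially the branches hanging from $S$ are
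$$B_i=\{u_i,v_i\}\quad(1\le i<k),\qquad B_k=\{u_k,w_1,\dots,w_k\},$$
and all vertices of $B_i$ have potential $-i$.

We claim that $W$ remains divided into groups $B_i\cup\dots\cup B_j$ whose consecutive sets are joined by zigzag arcs. Each group hangs by $(u_i,h)$ and has potential $-i$, except that the first group may instead hang by $(r,u_1)$ and have potential $0$.

Suppose that a group hanging by $(u_i,h)$ is raised. The arcs entering it from $h$ and $t_0$ have positive costs, so they would become tight only at a positive potential. The only other arc entering it is $(v_{i-1},u_i)$, where $v_0=r$. This arc becomes tight at the potential $p(v_{i-1})\le0$, so it enters the tree. The claim follows, whatever the order of Trimming.

When Trimming ends, there is one group, and it hangs from $r$. The operation LOWER($S$) then ends with $p(h)\ge-1$. Each arc $(h,u_i)$ has cost at least $k\ge2$ and is still not tight. Hence an arc from $C_s$ to $C_t$ enters, and Stage C ends. □

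### 4.3. Trimming Operations along the Zigzag

In Stage D, the sets $S$ and $Z$ climb the zigzag by passing each other in turn. At each turn, all the vertices $w_1,\dots,w_k$ must be moved from one set to the other.

**Proposition 4.4.** Stage D has at least $2k(k-1)$ Trimming pivots.

Proof: For $2\le i\le k$, let $T_i$ be the tree consisting of

- the support of the flow;
- the part of the zigzag from $r$ to $u_i$;
- the arcs $(h,u_j)$ for $j\ge i$, and $(v_j,t_0)$ for $j\ge i-1$;
- all the arcs $(w_j,u_k)$.

```
r → u(1) ← v(1) → ... → u(i-1) ← v(i-1) → u(i)
                                   ↓       ↑
                                  t(0)     h → u(k) ← w(1), ..., w(k)
```
Fig.1. Part of $T_i$ for $i<k$.

We first identify the entering arcs of Step 4. In each case below, $S$ consists of $C_s$ and some of the $u_j$, while $Z$ consists of $C_t$ and some of the $v_j$. All other $u_j$ and $v_j$ are joined to $r$ by the zigzag and have potential $0$.

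Apart from arcs from $C_s$ to $C_t$, the free arcs leaving $S$ are the $(h,u_j)$ with $u_j\notin S$. Such an arc becomes tight at $p(h)=-(K-j)$. With the same exception, the free arcs entering $Z$ are the $(v_j,t_0)$ with $v_j\notin Z$. Such an arc becomes tight at $p(t_0)=K-j$.

In each pivot below such an arc is available. Hence $p(h)>-K$ and $p(t_0)<K$ are preserved, and $\theta<4K$. The stage cannot end, so no arc from $C_s$ to $C_t$ enters. The entering arc is therefore the available arc with the largest index $j$.

At the start of Stage D, the tree contains the supports of the flows of both Stage C and Stage D. By Proposition 4.3, it consists of the present support, the arcs $(q,s_0)$ and $(t_0,g)$, the zigzag and the arcs $(w_j,u_k)$. Both $S=C_s$ and $Z=C_t$ are leaf branches.

Case 1: $S$ is chosen first. Then $(h,u_k)$ replaces $(q,s_0)$. Now the $w_j$ hang from $S$, while $Z$ is still a leaf branch. Step 2 must choose $Z$, and $(v_{k-1},t_0)$ replaces $(t_0,g)$.

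Case 2: $Z$ is chosen first. Then $(v_{k-1},t_0)$ replaces $(t_0,g)$. Now the branch containing $u_k$ hangs from $Z$, while $S$ is still a leaf branch. Step 2 must choose $S$, and $(h,u_k)$ replaces $(q,s_0)$.

In both cases we reach $T_k$. Now suppose that the tree is $T_i$. Then
$$S=C_s\cup\{u_i,\dots,u_k\},\qquad Z=C_t\cup\{v_{i-1},\dots,v_{k-1}\}.$$
Since $S$ lies below $Z$, Step 2 must choose $S$. The branches hanging from $S$ are the $k$ single vertices $w_j$. The only arc entering $w_j$ is $(t_0,w_j)$, so Trimming takes $k$ pivots and attaches all the $w_j$ to $t_0$. Then LOWER($S$) replaces $(v_{i-1},u_i)$ by $(h,u_{i-1})$.

Now $u_{i-1}\in S$, so $Z$ lies below $S$ and must be chosen. The $w_j$ do not belong to $Z$, since the arcs $(t_0,w_j)$ are empty. They are the branches hanging from $Z$. The only arc leaving $w_j$ is $(w_j,u_k)$, so Trimming takes $k$ pivots and returns them all to $u_k$. If $i\ge3$, then RAISE($Z$) replaces $(v_{i-1},u_{i-1})$ by $(v_{i-2},t_0)$, and the tree is $T_{i-1}$.

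Thus each of $T_k,\dots,T_2$ accounts for $2k$ Trimming pivots. □

Combining Propositions 3.3 and 4.4, we obtain the next estimate.

**Proposition 4.5.** On a realization of value $L-1$, every run with root $r$ from a state $(T,y_1)$ has at least $2k(k-1)(2^{\ell-1}-1)\ge k^22^{\ell-2}$ pivots. □

**Theorem 4.6.** For all $k,\ell\ge2$, there is a network with $n=3k+2\ell+5$ vertices and $O(n)$ arcs, and a rooted initial tree of deficiency $d=10\cdot2^\ell-8$, from which every run without scaling has at least $k^2d/40$ pivots. This is $\Omega(n^2d)$ when $\ell\le k$. When $k=2$, every such run has at least $2^{(n-11)/2}$ pivots.

Proof: Take Example-1 with $\lambda^*=L-1$. By the proof of Proposition 3.4, the potentials compatible with $y_1$ and vanishing at $r$ form a nonempty polytope. At a vertex of this polytope, the tight arcs are free arcs and connect all vertices. Extend the support of $f_1$ to a spanning tree $T$ of tight arcs. Then $(T,y_1)$ is a state.

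We may choose the vertex so that $p(t)-p(s)$ is least. This least value is at most $\sigma(1)$, because an optimal dual solution for the real parameter $\lambda=1/2$ is complementary to both $f_0$ and $f_1$. Since $\sigma(1)<\sigma(2)$, Proposition 4.1 shows that $y_1$ is blocked. Hence $d=2(L-2)$, and Proposition 4.5 gives the bounds. □

## 5. Application to Scaling Method

Let $\nu=\lfloor\log_2\max_ab(a)\rfloor+1$. The scaling method of [9, Section 5] solves (P) with the capacities $b_j=\lceil b/2^j\rceil$ for $j=\nu,\nu-1,\dots,0$. We call the $j$-th of these problems *phase $j$*. The first phase starts from an arbitrary rooted tree, and each later phase starts from the final tree of the preceding one.

**Proposition 5.1.** Each phase starts from a state with $E(y)\le m$.

Proof: In the first phase all capacities are 1. Suppose that phase $j+1$ ends in $(T,x)$, and put $y=\min\{2x,b_j\}$. Since $2b_{j+1}-1\le b_j\le2b_{j+1}$, every cotree arc stays at the same bound. Moreover, $y$ differs from the circulation $2x$ by at most 1 on each arc. □

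For the lower bound, we use rounding errors to prescribe the value $\lambda^*$ separately in each phase.

**Proposition 5.2.** For any $\varepsilon_1,\dots,\varepsilon_J\in\{0,1\}$, the number $\alpha=1+\sum_{j=1}^J(1-\varepsilon_j)2^{j-1}$ satisfies $\alpha\le2^J$ and
$$2\lceil\alpha/2^j\rceil-\lceil2\alpha/2^j\rceil=\varepsilon_j\qquad(1\le j\le J).$$

Proof: With $\beta=\alpha-1$, the left side equals $1-(\lfloor\beta/2^{j-1}\rfloor-2\lfloor\beta/2^j\rfloor)$. The expression in parentheses is the binary digit $1-\varepsilon_j$ of $\beta$. □

A *switch* consists of two fixed arcs $(t,s)$ of capacity $\alpha$ and one fixed arc $(s,t)$ of capacity $2\alpha$. When saturated in phase $j$, it creates excess $\varepsilon_j$ at $s$ and $-\varepsilon_j$ at $t$.

Example-2: The capacities $6,6,12$ become $1,1,2$ in phase 3, then $2,2,3$ in phase 2, and $3,3,6$ in phase 1. The excess at $s$ is successively $0,1,0$.

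We define a network $N(\varepsilon)$ as follows. Give the free arcs capacity $U$. Opposite to each free arc $a$, add $f_0(a)$ fixed arcs of capacity 1. Add one fixed arc $(t,s)$ of capacity 1, and $L-2$ switches. A unit capacity remains 1 in every phase. Hence, if $U/2^J>L$, then in each phase $1\le j\le J$ the network is a realization of value
$$\lambda^*=1+(L-2)\varepsilon_j .$$

To deal with an arbitrary root, let $N^*$ be obtained from $N(\varepsilon)$ and $N(\varepsilon')$ by identifying their vertices $r$. (Networks are glued at a vertex in the same way in [2].) Choose the sequences so that, as $j$ decreases from $J$, the pair $(\varepsilon_j,\varepsilon'_j)$ runs periodically through
$$(0,0),\ (1,0),\ (1,1),\ (0,1).$$

**Proposition 5.3.** If $U/2^J>L$, every run of the scaling method on $N^*$, for any root and any initial tree, has at least $\lfloor J/4\rfloor k^22^{\ell-2}$ pivots.

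Proof: Choose a copy containing the root, and call the other copy *active*. There are at least $\lfloor J/4\rfloor$ phases $j$, with $1\le j<J$, in which the value of the active copy rises from $1$ to $L-1$ and the value of the other copy is unchanged. Consider one of them.

A circulation in $N^*$ is a pair of circulations in the two copies. By Proposition 3.4, phase $j+1$ ends with $f_1$ on the free arcs of the active copy. In both copies, all fixed arcs are saturated cotree arcs and all free cotree arcs are empty.

Keep the flows on the free arcs, and saturate the fixed arcs at their new capacities. This gives a state which agrees with the starting state of phase $j$ outside the tree. By Proposition 2.1, we may describe the run from this state. It equals $y_1$ on the active copy, and only the terminals $s,t$ of that copy have nonzero excess.

If one of $S,Z$ contains $r$, then the other lies below it, so the one containing $r$ cannot be chosen. Thus every chosen member, together with everything below it, lies in the active copy and avoids $r$. The phase is therefore a run on the active copy alone, with root $r$, and Proposition 4.5 applies. □

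**Theorem 5.4.** On every network with at most $n$ vertices, at most $m$ arcs and capacities at most $U$, the algorithm with scaling performs at most $(n-1)^2m(\log_2U+2)$ pivots.

Conversely, let $n$ be sufficiently large, $n\le m\le n^2$ and $U\ge m^2$. Then there is such a network, without parallel arcs, on which every run performs $\Omega(n^2m\log U)$ pivots, for every root and every initial tree. The implied constant is absolute, and the graph and the costs do not depend on $U$.

Proof: The upper bound follows from Propositions 2.2 and 5.1.

For the lower bound, we first remove the parallel arcs of $N^*$, all of which are fixed arcs. Consider a bundle of $\rho\ge2$ parallel arcs from $u$ to $v$. Take new vertex sets $X$ and $Y$ of size at most $\lceil\sqrt\rho\,\rceil$. Place the $\rho$ arcs on distinct pairs of $X\times Y$, so that every new vertex is used. Add arcs of cost 0 and capacity $U$ from $u$ to each vertex of $X$, and from each vertex of $Y$ to $v$.

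The bundle sizes at level $i$ of the construction are $O(2^i)$, and each level has a bounded number of bundles. The resulting network thus has $6k+O(2^{\ell/2})$ vertices and $16k+O(2^\ell)$ arcs. Put $k=\lfloor n/32\rfloor$, and take the largest $\ell$ with $2^\ell\le\gamma m$, where $\gamma>0$ is a small absolute constant. Since $n\le m\le n^2$, there are at most $n$ vertices and $m$ arcs, and $L\le m$.

Let $J$ be the largest integer with $m2^{J+1}<U$. Then $U/2^J>L$, and $J=\Omega(\log U)$ because $U\ge m^2$. In a phase $1\le j\le J$, the fixed arcs have total capacity at most $m2^{J+1-j}<U/2^j$.

Hence, when the fixed arcs are saturated and the new vertices are balanced, each new arc carries a uniquely determined flow strictly between its bounds. Such an arc belongs to the tree, is residual in both directions, and never leaves. Each new vertex therefore has the same potential and class as the old vertex to which it is attached. Counting it in the support component of that vertex, we see that Proposition 3.4 and Propositions 4.1–4.5 and 5.3 hold unchanged. The number of pivots is at least
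$$\lfloor J/4\rfloor k^22^{\ell-2}=\Omega(n^2m\log U).\qquad\square$$

In particular, the number of pivots is unbounded on a fixed graph with fixed costs. No way of making the choices left open in [9] turns the algorithm into a strongly polynomial one.

## 6. Replacement of the Pivot Rule

Finally, we ask what can be gained by giving up Steps 2–4 while keeping the scaling. An *augmenting method* solves the phases $\nu,\dots,0$ in turn. It starts each phase after the first from the state $(T,\min\{2x,b_j\})$ of Proposition 5.1. It may then perform augmentations and the operations LOWER and RAISE in any order, on either side of any tree arc for which they are defined. The algorithm of Section 2, with scaling, is an augmenting method.

**Proposition 6.1.** Let $n$ be sufficiently large, $m\ge n$ and $U\ge8$. There is a network with at most $n$ vertices, at most $m$ arcs (some of them parallel) and capacities at most $U$, on which every augmenting method performs $\Omega(nm\log U)$ pivots.

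Proof: Put $k=\lfloor n/4\rfloor$ and $\ell=\lfloor m/20\rfloor$, and take vertices $s,t,z_0,\dots,z_k$. Join each $z_{i-1}$ to $z_i$ by two unit capacity arcs, of costs 0 and 1. We call these arcs the chain.

For each level $i=1,\dots,\ell$, add four unit capacity arcs of cost $3ki$. They are two copies each of $(s,z_0)$ and $(z_k,t)$ if $i$ is odd, and two copies each of $(s,z_k)$ and $(z_0,t)$ if $i$ is even.

Add $2\ell$ switches whose arcs have cost $-M$, where now $M>6k\ell+k$. For these switches take $J=\lfloor\log_2U\rfloor-1$ and $\varepsilon_J,\varepsilon_{J-1},\ldots=0,1,0,1,\ldots$. Then $2^J<2\alpha\le U$, so the phases $J,\dots,1$ all occur. The network has $2k+10\ell\le m$ arcs.

Consider one of the $\lfloor J/2\rfloor$ phases with $\varepsilon_{j+1}=0$ and $\varepsilon_j=1$. The optimum of phase $j+1$ saturates the switches and is zero elsewhere, since the other arcs have nonnegative costs and form an acyclic graph. So phase $j$ makes $2\ell$ augmentations from $s$ to $t$. Each uses a tight path, which is a shortest residual path.

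Suppose that the levels below $i$ are saturated and the others are empty. Suppose also that the chain is empty if $i$ is odd, and saturated if $i$ is even. For each of the next two augmentations, there is a path using two arcs of level $i$, of cost at most $6ki+k$. A path using a higher level costs at least $6ki+2k$, and a path through a switch costs $M$. Thus both augmentations use level $i$, and the supposition then holds for $i+1$.

These two paths cross the chain in the same direction, so they use different arcs in each of its $k$ parallel pairs. A tree cannot contain two parallel arcs. Hence at least $k$ pivots separate the two augmentations, and the total is at least $k\ell\lfloor J/2\rfloor$. □

To see that this bound is sharp, we carry out each shortest path computation by fewer than $n$ pivots. The idea belongs to the line of work [10, 11, 1], and we give a short proof for the present setting. Let $V^+$ be the set of vertices of positive excess. Say that $R$ *covers* the tree if every vertex is reachable from $R$ by a residual tree path.

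**Proposition 6.2.** Let $R\supseteq V^+$ be nonempty, and suppose that $R\cup\{z\}$ covers the tree. Then at most $n-1$ operations LOWER($X$), each with $e_y(X)\ge0$, produce a tree covered by $R$.

Proof: Let $Y\ne V$ be the set reachable from $R$ by residual tree paths. Every other vertex is reachable from $z$ by such a path avoiding $Y$, so $V-Y$ spans a subtree. Each component of the forest induced by $Y$ is therefore joined to the rest by one tree arc, and this arc gives no residual arc leaving the component.

Since $V^+\subseteq Y$, some component $X$ has $e_y(X)\ge0$. By (1.1), we can perform LOWER($X$). No arc inside $Y$ or inside $V-Y$ is deleted, so $R\cup\{z\}$ still covers the tree. The entering arc either merges two components of $Y$, or enlarges $Y$ without adding a component. Thus $|V-Y|$ plus the number of components decreases, and this sum lies between $1$ and $n$. □

**Theorem 6.3.** Some augmenting method solves every instance with at most $(n-1)(n-1+m(\nu+1))$ pivots, none of which decreases the dual objective of its phase. Hence, for $n$ sufficiently large, $m\ge n$ and $U\ge8$, and with parallel arcs allowed, the best worst-case number of pivots among augmenting methods is $\Theta(nm\log U)$.

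Proof: Initially $V$ covers the tree. Fix a vertex $z$. At most $n-1$ applications of Proposition 6.2 give a tree covered by $V^+\cup\{z\}$.

While $V^+\ne\emptyset$, apply Proposition 6.2 with $R=V^+$, and then augment to any vertex $z'$ of negative excess. Afterwards every vertex of the augmenting path is reachable from $z'$, and no residual arc outside the path has been lost. So the new set $V^+$, together with $z'$, covers the tree.

Passing from $x$ to $\min\{2x,b_j\}$ destroys no residual arc, so the property persists into the next phase. By Proposition 5.1, there are at most $m(\nu+1)$ augmentations in all, which gives the stated count.

In a state, the dual objective equals $c\cdot y-\sum_vp(v)e_y(v)$. It does not decrease when a set with $e_y(X)\ge0$ is lowered. The matching lower bound is Proposition 6.1. □
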